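# A NOTE ON UNEQUAL ALLOCATION IN A TWO-STAGE BANDIT PROBLEM WITH IDENTICAL ARMS

Claude

*Autonomous unpublished manuscript*

Key Words: two-armed Bernoulli bandit; two-stage decision; Pearson's conjecture; Chernoff information.

## ABSTRACT

Yue (1) proved, for beta priors, Pearson's conjecture that two identical Bernoulli arms should never receive equal first-stage samples. We determine how far this conclusion can be strengthened for two other classes of priors. If the common prior is unrestricted, no further strategy can be excluded: every unequal allocation is the unique optimum, up to exchanging the arms, for some three-point prior and some horizon. If the prior is fixed and has finitely many atoms in $(0,1)$, at least two in number and with no two consecutive ones summing to one, much more is true. For all large horizons, one arm must receive more than three times as many observations as the other. We find the limiting proportion for each such prior and show that the factor three is best possible.

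## 1. INTRODUCTION AND NOTATION

In a two-stage bandit, $N$ patients are to be treated with one of two treatments. In the first stage, $K_1$ patients receive treatment 1 and $K_2$ receive treatment 2. All the others then receive the treatment with the larger posterior mean. The arms are called identical if their success probabilities are independent with a common prior. Although this problem is symmetric, Pearson (2) conjectured that $K_1=K_2$ is never optimal. Yue (1) proved this for beta priors by showing that $(K,K-1)$ leads to as good a selection as $(K,K)$. His broader aim was to identify strategies that can be discarded before searching for the optimum.

That result forces a difference of only one observation. For priors with smooth densities, the optimal samples are of order $\sqrt N$ and, for identical arms, asymptotically equal (Cheng, Su and Berry, (3)). In the frequentist problem of selecting the better of two Bernoulli arms, no procedure has a uniformly better error exponent than equal sampling (Wang, Ariu and Proutiere, (4)). The closest earlier work on discrete priors is that of Berry and Pearson (5), who considered two known success probabilities whose assignment to the treatments is unknown. This is essentially the case of two atoms, which we include for completeness. Large deviation rates were used to allocate observations at a fixed parameter value by Glynn and Juneja (6).

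We ask whether any unequal strategy can be discarded, and how unequal an optimal strategy must be. Section 2 proves a converse to Pearson's conjecture: the strategies $(K,K)$ are the only ones that can be discarded without knowing the prior or the horizon. Section 3 proves the three-to-one bound for the finitely supported priors described in the abstract. Its main ingredient is a reverse triangle inequality for the square root of Chernoff information. We first fix the notation.

Let $\theta_1,\theta_2$ be independent with a common prior $\pi$ on $[0,1]$, with mean $\mu$. Throughout, $\pi$ is not a point mass and $N\ge2$. Let $s_1,s_2$ be the numbers of first-stage successes, and let $W(K_1,K_2)$ be the expectation of the larger posterior mean. The utility of a strategy $(K_1,K_2)$ with $K_1+K_2\le N$ is

$$U(K_1,K_2)=(K_1+K_2)\mu+(N-K_1-K_2)W(K_1,K_2).$$

We write $(K_1^*,K_2^*)$ for any maximizer. Put

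$$\Delta=E(\theta_1\vee\theta_2)-\mu>0,\qquad L(K_1,K_2)=E(\theta_1\vee\theta_2)-W(K_1,K_2).$$

Maximizing $U$ is the same as minimizing the regret $R=NE(\theta_1\vee\theta_2)-U$, which equals

$$R(K_1,K_2)=(K_1+K_2)\Delta+(N-K_1-K_2)L(K_1,K_2). \tag{1.1}$$

The quantity $L$ is the smallest expected loss of a selection rule when a wrong selection costs $|\theta_1-\theta_2|$. Hence

$$L(K_1,K_2)=\sum_{i=0}^{K_1}\sum_{j=0}^{K_2}\min\{A_{ij},B_{ij}\}, \tag{1.2}$$

where

$$A_{ij}=E\big[(\theta_1-\theta_2)^+\,1\{s_1=i,\,s_2=j\}\big],\qquad B_{ij}=E\big[(\theta_2-\theta_1)^+\,1\{s_1=i,\,s_2=j\}\big].$$

## 2. ARBITRARY PRIOR CASE

Yue's explanation of Pearson's conjecture is that the last observation of $(K,K)$ matters only through ties. This idea does not need a conjugate prior, and we record it in the following form.

**Lemma 1.** For every $\pi$ and every $N\ge2$, no strategy $(K,K)$ is optimal.

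**Proof:** We have $W(1,0)-\mu=Var(\theta_1)>0$, so $(1,0)$ is better than $(0,0)$. Let $K\ge1$. By the monotone likelihood ratio property, the posterior mean after $K$ observations is nondecreasing in the number of successes. Thus, under $(K,K)$, any rule that selects a treatment with the most successes is a Bayes rule.

Let $s_2'$ count the successes among the first $K-1$ patients on treatment 2, and select treatment 1 exactly when $s_1>s_2'$. If $s_1>s_2'$ then $s_1\ge s_2$, and otherwise $s_1\le s_2$. This rule is therefore Bayes, and it ignores the last observation. So $W(K,K-1)=W(K,K)$, and

$$U(K,K-1)-U(K,K)=W(K,K)-\mu\ge W(1,0)-\mu>0.\qquad\square$$

To make a prescribed pair $k>l$ optimal, we use a prior under which a treatment is usually almost useless, rarely perfect, and still more rarely almost perfect. The possibility of a perfect treatment forces the larger sample to be at least $k$. The possibility of an almost perfect one forces the total to be at least $k+l$, and it penalizes any more extreme split of that total.

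**Theorem 1.** Let $k>l\ge0$ be integers. There are a prior $\pi$ with three atoms and a horizon $N$ for which $(k,l)$ and $(l,k)$ are the only optimal strategies. The prior may instead be taken to be a mixture of three beta distributions. Consequently, a strategy $(K_1,K_2)$ is optimal for some nondegenerate common prior and some $N\ge2$ if and only if $K_1\ne K_2$.

**Proof:** Put $T=k+l$ and $\gamma=k-l-\frac12>0$. For small $\varepsilon>0$, let $\delta=\varepsilon^k$ and define

$$\pi\{1\}=\delta,\qquad \pi\{1-\varepsilon\}=\delta\varepsilon^{\gamma},\qquad \pi\{\varepsilon\}=1-\delta-\delta\varepsilon^\gamma,\qquad N=\lfloor \varepsilon^{-k}/2\rfloor .$$

All limits below are taken as $\varepsilon\to0$ with $k,l$ fixed. Note that $\Delta=E(\theta_2-\theta_1)^+=(1+o(1))\delta$.

We first bound the regret of $(k,l)$. Let $f_1=k-s_1$. Consider the rule that selects treatment 2 if

$$(f_1\ge1\ \text{ and }\ s_2=l)\qquad\text{or}\qquad f_1+s_2>T/2,$$

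and selects treatment 1 otherwise. We examine each possible value of $(\theta_1,\theta_2)$ with $\theta_1\ne\theta_2$, using $l<T/2$.

* At $(1,\varepsilon)$ we have $f_1=0$, and the rule is never wrong.
* At $(\varepsilon,1)$ we have $s_2=l$, and the rule is wrong only if $f_1=0$. The contribution to the expected loss is at most $\delta\varepsilon^k$.
* At $(1-\varepsilon,\varepsilon)$ an error requires $f_1+s_2\ge l+1$. At $(\varepsilon,1-\varepsilon)$ it requires $T-f_1-s_2\ge l+1$. In each case the variable concerned is binomial with parameters $T$ and $\varepsilon$. The contribution is $O(\delta\varepsilon^{\gamma+l+1})=O(\delta\varepsilon^{k+1/2})$.
* The pairs $(1,1-\varepsilon)$ and $(1-\varepsilon,1)$ contribute $O(\delta^2\varepsilon)=O(\delta\varepsilon^{k+1})$.

Hence $L(k,l)\le(1+o(1))\delta\varepsilon^k$, and (1.1) gives

$$R(k,l)/\delta\le T+\tfrac12+o(1). \tag{2.1}$$

Now let $(k',l')\ne(k,l)$, where by symmetry $k'\ge l'$, and put $T'=k'+l'$. We show that, uniformly over these strategies,

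$$R(k',l')/\delta\ge T+1+o(1). \tag{2.2}$$

If $T'>T$, this follows from $R(k',l')\ge(T+1)\Delta$. Only finitely many strategies have $T'\le T$. For each of them we keep a single term of (1.2), with $j=l'$. The parameter values $(1-\varepsilon,\varepsilon)$, $(\varepsilon,1)$ and $(1,\varepsilon)$ give, respectively,

$$A_{il'}\ge(1+o(1))\binom{k'}{i}\delta\varepsilon^{\gamma+T'-i},\qquad B_{il'}\ge(1+o(1))\binom{k'}{i}\delta\varepsilon^{i},\qquad A_{k'l'}\ge(1+o(1))\delta\varepsilon^{l'}.$$

There are three cases.

* If $k'<k$, take $i=k'$. Then $L(k',l')\ge(1+o(1))\delta\varepsilon^{k-1}$, so $R(k',l')/\delta\to\infty$.
* If $k'\ge k$ and $T'<T$, take $i=k-1$. Since $\gamma+T'-i\le k-\frac12$, we get $L(k',l')\ge(1+o(1))\delta\varepsilon^{k-1/2}$. Again $R(k',l')/\delta\to\infty$.
* If $k'>k$ and $T'=T$, take $i=k$. Since $\gamma+T'-i=k-\frac12$ and $\binom{k'}{k}\ge2$, we get $L(k',l')\ge(2+o(1))\delta\varepsilon^k$. This gives (2.2).

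Comparing (2.1) with (2.2) proves the first assertion for all small $\varepsilon$.

Fix such an $\varepsilon$ and the corresponding $N$. By (1.1) and (1.2), each of the finitely many regrets is continuous under weak convergence of $\pi$. The strict inequalities therefore persist when each atom is replaced by a beta distribution sufficiently concentrated near it. The last assertion follows from the first and Lemma 1. $\square$

## 3. FINITE SUPPORT CASE

In Theorem 1 the prior and the horizon are chosen together. We now fix a prior with atoms

$$0<p_1<\cdots<p_r<1,\qquad r\ge2,$$

of arbitrary positive masses, and let $N\to\infty$.

Two kinds of mistake turn out to matter. The arms may occupy consecutive atoms and be put in the wrong order. This mistake is usually made less likely by concentrating the observations on one arm. Alternatively, the more heavily sampled arm may be correctly placed at $p_j$, while the other is placed at $p_{j+1}$ instead of $p_{j-1}$, or the reverse. Only the smaller sample protects against this mistake. However, it involves a gap of two steps, and doubling a small gap divides the required sample size by about four. This suggests that the smaller sample need be no more than a quarter of the total.

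To make this precise, for $p,q\in(0,1)$, $0\le t\le1$ and $0\le\lambda\le\frac12$, put

$$\phi_{p,q}(t)=-\log\big\{p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big\},$$

$$C_\lambda(p,q)=\max_{0\le t\le1}\big\{(1-\lambda)\phi_{p,q}(t)+\lambda\phi_{q,p}(t)\big\}.$$

The function $\phi_{p,q}$ is concave and vanishes at 0 and 1. Also $\phi_{q,p}(t)=\phi_{p,q}(1-t)$, so $C_\lambda$ is symmetric in $p,q$. The number $C(p,q)=C_0(p,q)$ is the information of Chernoff (7). Define

$$F(\lambda)=\min_{1\le j<r}C_\lambda(p_j,p_{j+1}),\qquad D=\min_{1<j<r}C(p_{j-1},p_{j+1}),\qquad I(\lambda)=\min\{F(\lambda),\lambda D\}.$$

When $r=2$, we leave $D$ undefined and put $I=F$. The functions $F$ and $I$ are continuous. The next lemma combines the classical tilting argument for Chernoff's exponent with a classification of the possible mistakes.

**Lemma 2.** Uniformly over $k\ge l\ge0$ with $T=k+l\ge1$,

$$\log L(k,l)=-T\,I(l/T)+O(\sqrt T).$$

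**Proof:** Let $\lambda=l/T$, and let $P_{a,b}$ be the law of $(s_1,s_2)$ given $(\theta_1,\theta_2)=(a,b)$. In (1.2), $A$ is a combination of the $P_{a,b}$ over atoms $a>b$, with fixed positive coefficients. Likewise $B$ is such a combination of the $P_{a',b'}$ over atoms $a'<b'$. For nonnegative numbers,

$$\max_{m,n}\min\{x_m,y_n\}\le\min\Big\{\sum_m x_m,\sum_n y_n\Big\}\le\sum_{m,n}\min\{x_m,y_n\}.$$

Thus $L(k,l)$ lies between two positive constant multiples of the largest of the sums

$$M=\sum_{i,j}\min\{P_{a,b}(i,j),P_{a',b'}(i,j)\},\qquad a>b,\quad a'<b'.$$

Fix one such quadruple. Write $P=P_{a,b}$, $Q=P_{a',b'}$ and $\Phi=k\phi_{a,a'}+l\phi_{b,b'}$, so that $\sum P^tQ^{1-t}=e^{-\Phi(t)}$. Choose a maximizer $t\in(0,1)$ of $\Phi$. The law $e^{\Phi(t)}P^tQ^{1-t}$ is a product of two binomial laws; let $E_t$ denote its expectation. Under this law, $Z=\log(P/Q)$ has mean $-\Phi'(t)=0$ and variance $O(T)$. Moreover,

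$$M=e^{-\Phi(t)}E_t\min\{e^{(1-t)Z},e^{-tZ}\}.$$

The last expectation is at most 1. By Jensen's inequality it is at least $e^{-E_t|Z|}$. Hence $\log M=-\max\Phi+O(\sqrt T)$.

It remains to show that the least value of $T^{-1}\max\Phi$ over the quadruples is $I(\lambda)$. For $0<t<1$, the derivative of $e^{-\phi_{p,q}(t)}$ with respect to $p$ is

$$t\Big[\Big(\frac qp\Big)^{1-t}-\Big(\frac{1-q}{1-p}\Big)^{1-t}\Big],$$

which has the sign of $q-p$. By this and symmetry, $\phi_{p,q}(t)$ increases when either of $p,q$ moves away from the other. We distinguish three cases, of which only the last can occur when $r=2$.

* If $a\le a'$, then $b<a<b'$. Hence $T^{-1}\max\Phi\ge\lambda C(b,b')\ge\lambda D$.
* If $b'\le b$, then $a'<b<a$. Hence $T^{-1}\max\Phi\ge(1-\lambda)C(a,a')\ge\lambda D$.
* Otherwise $\max\{a',b\}<\min\{a,b'\}$. For some $j$, both $a'$ and $b$ are at most $p_j$, and both $a$ and $b'$ are at least $p_{j+1}$. Hence $T^{-1}\max\Phi\ge C_\lambda(p_j,p_{j+1})\ge F(\lambda)$.

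Finally, the choice $(a,b)=(p_{j+1},p_j)$, $(a',b')=(p_j,p_{j+1})$ gives exactly $C_\lambda(p_j,p_{j+1})$. The choice $(a,b)=(p_j,p_{j-1})$, $(a',b')=(p_j,p_{j+1})$ gives exactly $\lambda C(p_{j-1},p_{j+1})$. $\square$

We next show that imbalance improves the rate for the first kind of mistake, with one exception.

**Lemma 3.** If $0<p<q<1$ and $p+q\ne1$, then $C_\lambda(p,q)$ is strictly decreasing in $\lambda\in[0,\frac12]$.

**Proof:** Write $\phi=\phi_{p,q}$. The equation $\phi'(\frac12)=0$ says that

$$\sqrt{pq}\;y=\sqrt{(1-p)(1-q)}\;z,\qquad\text{where}\quad y=\tfrac12\log\frac qp,\quad z=\tfrac12\log\frac{1-p}{1-q}.$$

Since $q-p=2\sqrt{pq}\,\sinh y=2\sqrt{(1-p)(1-q)}\,\sinh z$, this is equivalent to $y/\sinh y=z/\sinh z$. As $y,z>0$, it forces $y=z$, that is, $p+q=1$. Hence $\phi'(\frac12)\ne0$.

By concavity, $C_{1/2}=\phi(\frac12)$. For $\lambda<\frac12$, the function $(1-\lambda)\phi(t)+\lambda\phi(1-t)$ has value $\phi(\frac12)$ and a nonzero derivative at $t=\frac12$. Therefore $C_\lambda>C_{1/2}$. Being a maximum of affine functions, $C_\lambda$ is convex in $\lambda$. A convex function whose only minimizer is the right endpoint is strictly decreasing. $\square$

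The factor four suggested above came from small gaps. The following inequality shows that it is a valid bound for gaps of every size.

**Lemma 4.** If $0<p<q<s<1$, then

$$\sqrt{C(p,s)}>\sqrt{C(p,q)}+\sqrt{C(q,s)}.$$

**Proof:** Let $\Lambda(z)=\log(1+e^z)$, and regard $C$ as a function of the log odds $u<v$ of its arguments. We use the standard representation (see Nielsen, (8))

$$C(u,v)=\max_{0\le t\le1}\big\{(1-t)\Lambda(u)+t\Lambda(v)-\Lambda((1-t)u+tv)\big\},$$

which follows by substitution in $\phi$. We shall prove that

$$\frac{\partial^2\sqrt C}{\partial u\,\partial v}<0\qquad(u<v). \tag{3.1}$$

This suffices. Indeed, for $u_1<u_2$, (3.1) shows that $\sqrt{C(u_1,v)}-\sqrt{C(u_2,v)}$ is strictly increasing for $v>u_2$, and its limit as $v\downarrow u_2$ is $\sqrt{C(u_1,u_2)}$.

At the maximizing $t$, the point $w=(1-t)u+tv$ lies in $(u,v)$ and satisfies

$$\Lambda'(w)=x,\qquad\text{where}\quad x=\frac{\Lambda(v)-\Lambda(u)}{v-u}.$$

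Thus $w$ and $t$ are smooth in $(u,v)$. Introduce the positive numbers

$$\xi=w-u,\quad \eta=v-w,\quad a=x-\Lambda'(u),\quad b=\Lambda'(v)-x,\quad V=\Lambda''(w),\quad \sigma=2C/V.$$

Let subscripts $u,v$ denote partial derivatives. Since $t=\xi/(\xi+\eta)$ is a stationary point,

$$C_u=-(1-t)a,\qquad C_v=tb.$$

Also $x_u=a/(\xi+\eta)$, $w_u=x_u/V$ and $t_u=(a/V-\eta)/(\xi+\eta)^2$. Hence

$$C_{uv}=t_ub-tx_u=\frac{ab/V-\eta b-\xi a}{(\xi+\eta)^2},$$

and so

$$4C^{3/2}\big(\sqrt C\big)_{uv}=2CC_{uv}-C_uC_v=\frac{ab}{(\xi+\eta)^2}\Big[\sigma+\xi\eta-\frac{2C\eta}{a}-\frac{2C\xi}{b}\Big]. \tag{3.2}$$

We claim that

$$\xi\eta>\sigma,\qquad a<\frac{C(\xi^2+\sigma)}{\xi^3},\qquad b<\frac{C(\eta^2+\sigma)}{\eta^3}. \tag{3.3}$$

Given (3.3), we have

$$\frac{2C\eta}{a}+\frac{2C\xi}{b}>2\xi\eta\Big[\frac{\xi^2}{\xi^2+\sigma}+\frac{\eta^2}{\eta^2+\sigma}\Big]>2\xi\eta>\sigma+\xi\eta,$$

where the middle inequality is equivalent to $\xi^2\eta^2>\sigma^2$. Then (3.2) yields (3.1).

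To prove (3.3), put $H(z)=\Lambda(w+z)-\Lambda(w)-xz$. Then

$$H(0)=H'(0)=0,\qquad H(-\xi)=H(\eta)=C,\qquad H'(-\xi)=-a,\qquad H'(\eta)=b.$$

Define $\kappa$ by $1+\kappa\eta=\eta^2/\sigma$. The interval $J=\{z:1+\kappa z>0\}$ contains $[0,\eta]$. On $J$ we compare $H$ with

$$G(z)=\frac{Vz^2}{2(1+\kappa z)},\qquad\text{for which}\quad G''(z)=\frac{V}{(1+\kappa z)^3}.$$

The difference $h=H-G$ satisfies $h(0)=h'(0)=h(\eta)=0$. By Rolle's theorem there are $0<z_0<z_1<\eta$ with $h'(z_1)=0$ and $h''(z_0)=0$.

On $J$, the sign of $h''$ is opposite to that of

$$H''(z)^{-1/3}-G''(z)^{-1/3}=\Big(2\cosh\frac{w+z}{2}\Big)^{2/3}-V^{-1/3}(1+\kappa z).$$

This function is strictly convex, because its first term is strictly log-convex and its second is affine. It vanishes at $0$ and $z_0$, so it is positive outside $[0,z_0]$. Therefore $h''<0$ on $J\setminus[0,z_0]$.

It follows first that $h'(\eta)<h'(z_1)=0$, that is,

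$$b<G'(\eta)=\frac{V\eta(2+\kappa\eta)}{2(1+\kappa\eta)^2}=\frac{C(\eta^2+\sigma)}{\eta^3}.$$

The same argument applied to $H(-z)$ gives the bound on $a$.

It also follows that $h(z)<0$ for negative $z\in J$. If $-\xi\in J$, then $C<G(-\xi)$, which says that

$$1-\kappa\xi<\xi^2/\sigma.$$

If $-\xi\notin J$, this inequality holds because its left side is not positive. Multiply it by $\eta$ and add $\xi$ times the equation $1+\kappa\eta=\eta^2/\sigma$. The result is $\xi+\eta<\xi\eta(\xi+\eta)/\sigma$, so $\xi\eta>\sigma$. This proves (3.3). $\square$

We can now describe the optimal strategy for long horizons.

**Theorem 2.** Let $\pi$ have support $0<p_1<\cdots<p_r<1$, where $r\ge2$ and $p_j+p_{j+1}\ne1$ for all $j$. Put $\lambda^*=0$ if $r=2$. If $r\ge3$, let $\lambda^*$ be the unique root in $(0,\frac12)$ of

$$\lambda D=F(\lambda).$$

Then $\lambda^*<\frac14$, and every choice of optimal strategies satisfies

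$$\frac{\min\{K_1^*,K_2^*\}}{K_1^*+K_2^*}\to\lambda^*,\qquad K_1^*+K_2^*\sim\frac{\log N}{F(\lambda^*)},\qquad R(K_1^*,K_2^*)\sim\frac{\Delta\log N}{F(\lambda^*)}$$

as $N\to\infty$. In particular, for all sufficiently large $N$,

$$\max\{K_1^*,K_2^*\}>3\min\{K_1^*,K_2^*\}.$$

**Proof:** The function $F$ is positive, and by Lemma 3 it is strictly decreasing. If $r\ge3$, Lemma 4 gives $D>4F(0)$. The strictly increasing function $\lambda D-F(\lambda)$ is then negative at $0$ and positive at $\frac14$. So it has a unique root, which lies in $(0,\frac14)$. For every $r\ge2$, it follows that $\lambda^*$ is the unique maximizer of $I$ on $[0,\frac12]$, with maximum $I^*=F(\lambda^*)$.

Fix $\varepsilon>0$, and take $T=\lceil(1+\varepsilon)(\log N)/I^*\rceil$ and $l=\lfloor\lambda^*T\rfloor$. By Lemma 2, $NL(T-l,l)\to0$. Since $\varepsilon$ is arbitrary, (1.1) shows that the optimal total $T_N=K_1^*+K_2^*$ satisfies

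$$T_N\Delta\le R(K_1^*,K_2^*)\le(1+o(1))\frac{\Delta\log N}{I^*}. \tag{3.4}$$

Thus $T_N=O(\log N)$. Using (1.1) again, $L(K_1^*,K_2^*)=O(N^{-1}\log N)$, which also shows that $T_N\ge1$ for large $N$. Put $\lambda_N=\min\{K_1^*,K_2^*\}/T_N$. Lemma 2 now gives

$$T_N\,I(\lambda_N)\ge(1-o(1))\log N. \tag{3.5}$$

Since $I(\lambda_N)\le I^*$, (3.4) and (3.5) imply the stated asymptotics of $T_N$ and of the regret. They also imply that $I(\lambda_N)\to I^*$. As $I$ is continuous and has a unique maximizer, $\lambda_N\to\lambda^*$. $\square$

The limit $\lambda^*$ depends on the positions of the atoms but not on their masses. For example, every prior with support $\{0.1,0.5,0.9\}$ has $\lambda^*\approx0.22$. The next result shows that the bound $\lambda^*<\frac14$ is the only restriction on this limit.

**Theorem 3.** Every number in $[0,\frac14)$ equals $\lambda^*$ for some prior with at most three atoms that satisfies the assumptions of Theorem 2. Hence the factor 3 in that theorem cannot be replaced by a larger constant.

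**Proof:** Two atoms give $\lambda^*=0$. For $0<\omega<\pi/2$, take the atoms $\frac12$ and $\frac12(1\pm\sin\omega)$. No two consecutive ones sum to one, and direct calculation gives

$$D=-\log\cos\omega,\qquad F(\tfrac12)=-\log\cos(\omega/2).$$

For $p\ne q$, the function $\phi_{p,q}$ is concave, vanishes at both endpoints, and has a positive interior maximum. This maximum is therefore less than $2\phi_{p,q}(\frac12)$. Thus, for every prior considered in this section,

$$F(0)<2F(\tfrac12). \tag{3.6}$$

Consequently $F(\frac12)/D\le\lambda^*\le2F(\frac12)/D$. The ratio $F(\frac12)/D$ tends to $\frac14$ as $\omega\to0$ and to $0$ as $\omega\to\pi/2$. Since $\lambda^*<\frac14$, the root $\lambda^*$ has the same two limits. It is continuous in $\omega$, being the unique zero in $[0,\frac12]$ of a function continuous in $(\lambda,\omega)$. Hence it takes every value in $(0,\frac14)$. $\square$

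Replacing $(K,K)$ by $(K,K-1)$ gains less than one expected success. For the priors of Theorem 2, both strategies remain inefficient even in the leading term of the regret.

**Corollary 1.** Under the assumptions of Theorem 2,

$$\lim_{N\to\infty}\frac{\min\{R(K_1,K_2):|K_1-K_2|\le1\}}{R(K_1^*,K_2^*)}=\frac{F(\lambda^*)}{F(\frac12)}\in(1,2).$$

The supremum of this limit over such priors is 2.

**Proof:** We have $I(\frac12)=F(\frac12)$, since $D>4F(0)$ when $r\ge3$. Repeat the proof of (3.4) and (3.5) within the restricted class, using equal samples for the upper bound. The best total in this class tends to infinity, so its proportion tends to $\frac12$. The numerator is therefore asymptotic to $\Delta(\log N)/F(\frac12)$. Lemma 3 and (3.6) place the limit in $(1,2)$.

For the last assertion, take two atoms $p$ and $\frac12$, and let $p\to0$. For each $t>0$ we have $\phi_{p,1/2}(t)\to(1-t)\log2$. Hence $F(\frac12)\to\frac12\log2$, while $\liminf F(0)\ge\log2$. $\square$

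## 4. DISCUSSION

Theorem 1 shows that Pearson's rule is complete as a rule for two identical arms with an unspecified prior and horizon. Any further exclusion must use more information about one of them. The theorem does not say that every unequal pair is optimal for some single beta prior. Theorem 2 shows how much a fixed prior can exclude: under its assumptions, every split between one-to-one and three-to-one is eventually suboptimal.

The condition $p_j+p_{j+1}\ne1$ cannot simply be omitted. Suppose that the support is $\{p,1-p\}$, and exchange the labels of success and failure on treatment 2. When $\theta_1\ne\theta_2$, the first stage becomes a single Bernoulli sample of size $K_1+K_2$. By (1.2), $L$ then depends only on this total, so every split of an optimal total is optimal. We have not determined the limiting proportions for all larger supports that contain such a pair.

The horizon needed in Theorem 2 necessarily depends on the prior. The atoms in Theorem 1 can be moved slightly so that the assumptions of Theorem 2 hold, while $(k,k-1)$ remains optimal at the chosen horizon, and that horizon can be arbitrarily large. Our arguments give no useful numerical estimate of when the three-to-one bound takes effect for a given prior.

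## BIBLIOGRAPHY

(1) Yue, J. C. A Note on Optimal Strategies of a Generalized Two-stage Bandit Problem. Department of Statistics, National Chengchi University, Taipei.

(2) Pearson, L. M. Treatment Allocation for Clinical Trials in Stages. Ph.D. Thesis, University of Minnesota, **1980**.

(3) Cheng, Y.; Su, F.; Berry, D. A. Choosing Sample Size for a Clinical Trial Using Decision Analysis. Biometrika, **2003**, *90(4)*, 923-936.

(4) Wang, P.-A.; Ariu, K.; Proutiere, A. On Universally Optimal Algorithms for A/B Testing. **2023**, arXiv:2308.12000.

(5) Berry, D. A.; Pearson, L. M. Optimal Designs for Clinical Trials with Dichotomous Responses. Statistics in Medicine, **1985**, *4(4)*, 497-508.

(6) Glynn, P.; Juneja, S. A Large Deviations Perspective on Ordinal Optimization. Proceedings of the 2004 Winter Simulation Conference, **2004**, 577-585.

(7) Chernoff, H. A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations. The Annals of Mathematical Statistics, **1952**, *23(4)*, 493-507.

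(8) Nielsen, F. Chernoff Information of Exponential Families. **2011**, arXiv:1102.2684.
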